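# The Ranked Harmonic Entropy Estimator: Minimax Optimality and Semiparametric Efficiency When the Observed Symbols Can Be Sorted

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analyses of entropy estimators often arrange the probabilities in decreasing order, which is harmless because the estimators never use that order. We ask what happens if they may. The statistician is told which of two *observed* symbols is more probable, but receives no probabilities, ratios, or absolute ranks. We add to the harmonic entropy estimator a tuning-free correction, computed from the runs of singletons in the sorted sample, and prove three results. First, the minimax squared error on $s$ symbols becomes $s/n^2+(\log s)^2/n$, so the required sample size falls from $s/\log s$ to $\sqrt s$. For tails $p_j\lesssim j^{-1/\alpha}$, it becomes $n^{-1}+n^{-4(1-\alpha)/(2-\alpha)}$. Second, efficient estimation that is stable under small changes of the tail is possible if and only if $p_j=o(j^{-3/2})$. The known condition for the harmonic estimator is $p_j=o(j^{-2})$. Third, misordering symbols whose probabilities agree within a factor $1+\delta$ adds a bias of order only $\delta^2$, and an arbitrary ranking cannot make the estimator overshoot by more than the rates above.

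## 1. Introduction

The main difficulty in estimating the Shannon entropy of a discrete distribution comes from symbols that are seen once or never. Their counts barely constrain their log-probabilities. On an alphabet of size $s$, every estimator therefore needs on the order of $s/\log s$ observations [2]–[4]. On infinite alphabets, Mesner [1] shows that the harmonic estimator has squared error of order $1/n$ when $p_j\lesssim j^{-2}$ and is efficient when $p_j=o(j^{-2})$. Under heavier power-law tails its bias dominates.

That analysis takes $p_1\ge p_2\ge\cdots$, and a footnote explains that nothing is lost, since estimators depend on the counts and not on their order. This paper asks how much the order would be worth to an estimator that could see it. We study a weak form of this information: the symbols in the sample can be sorted by their true probabilities, while the number of unseen symbols between them stays hidden. This is the situation when each outcome has an observable score and its probability is an unknown increasing function of the score.

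In the sorted sample, neighboring symbols tend to have similar probabilities. The distance from a singleton back to the last repeated symbol then measures how rare the singleton is. An exact identity (Proposition 2.2) turns these distances into an estimate of the harmonic estimator's bias. The corrected estimator is minimax rate-optimal on finite alphabets and on every power-law class (Theorem 1.1), and it is efficient under a tail condition that is also necessary (Theorem 1.2). Errors in the ranking affect it only to second order (Theorem 1.3).

**Notation.** We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. The sample $X^{(1)},\dots,X^{(n)}$ is i.i.d. from $p$, and $m_j$ is the count of symbol $j$. The harmonic numbers are $J(m)=1+\dots+1/m$, with $J(0)=0$, and $mJ(m-1)$ is read as $0$ at $m=0$. We set $H(p)=-\mathbb E\log p(X)$ and $V(p)=\operatorname{Var}[\log p(X)]$.

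### 1.1 Background and Prior Work

Without side information, the minimax squared error on $s$ symbols is of order $(s/(n\log s))^2+(\log s)^2/n$ for $n\gtrsim s/\log s$ [3], [4]. Hao and Orlitsky [5] extend this logarithmic gain over the plug-in estimator to individual distributions. The harmonic estimator of [1] coincides with an estimator of Zhang [6], written in the form given by Schürmann [7]. Normal approximations for the plug-in estimator on countable alphabets appear in [8], [9].

Several stronger kinds of side information have been studied. Polylogarithmic sample sizes suffice when exact probabilities are revealed [10], [11], or when the distribution is monotone in visible labels [10]. The closest result to ours is due to Beretta and Tětek [12]. If each observation reveals its probability up to a common unknown factor, they estimate that factor to relative error $\varepsilon$ from $\Theta(\sqrt s/\varepsilon)$ observations. Averaging the log-weights then gives the entropy from $O(\sqrt s/\varepsilon+(\log s)^2/\varepsilon^2)$ observations. Theorem 1.1 attains the same sample size from comparisons alone. Numerical predictions of probabilities are used for support estimation in [13], and ordering information is used to estimate $p$ itself in [14]. We know of no earlier risk bounds for entropy from the relative order of the observed symbols.

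Our construction combines three older ideas. Ma [15] estimates entropy from coincidences within groups of equally likely states. Montgomery-Smith and Schürmann [16] observe that a harmonic number of the waiting time for a repeat is unbiased for entropy. Kozachenko and Leonenko [17] estimate a log-density from the distance to a nearest neighbor. From [1] we take the comparison with an oracle average and the use of Frullani's integral.

### 1.2 Main Results

A *ranking* is an enumeration $1,2,\dots$ of the support of $p$, fixed before sampling. It is *$\delta$-accurate* if $p_j\le(1+\delta)p_i$ whenever $i<j$. It is *exact* if this holds with $\delta=0$, so ties may be broken in any way. The labels are hidden. The statistician observes the *ranked counts* $\mathbf C_n$, the sequence $(m_1,m_2,\dots)$ with its zeros deleted.

The harmonic estimator is
$$\hat H=J(n-1)-\frac1n\sum_j m_jJ(m_j-1).$$
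Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$. Let $B_m$ be the minimum of $m$ further independent uniform variables, with $B_\infty=0$. Define the constants
$$g(k,m)=\mathbb E\log(1+B_m+U_1+\dots+U_k),\qquad k\ge0,\quad 2\le m\le\infty .$$
Give each entry $1$ of $\mathbf C_n$ the weight $g(k,m)$, where $k$ is the number of consecutive $1$'s just before it and $m$ is the entry preceding them. If there is no such entry, take $m=\infty$. Let $\Gamma_n$ be the total weight. The **ranked harmonic estimator** is
$$\tilde H=\hat H+\Gamma_n/n. \tag{1}$$
For example, $\mathbf C_{12}=(4,2,1,1,3,1)$ gives $\Gamma_{12}=g(0,2)+g(1,2)+g(0,3)$.

To interpret the weights, let the observations arrive at uniform times in $[0,1]$. A singleton goes unrepeated for a uniform length of time, while a symbol seen $m$ times first repeats after a time distributed as $B_m$. The harmonic estimator is biased because the wait for a singleton to repeat is cut short. The correction continues that wait on the singleton's predecessors until a repeat occurs.

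For a class $\mathcal P$ of ranked distributions, put
$$R_n(\mathcal P)=\inf_f\sup_{p\in\mathcal P}\mathbb E_p\big[(f(\mathbf C_n)-H(p))^2\big].$$

**Theorem 1.1 ($L_2$-Minimax Risk).** *Suppose the ranking is exact.*

*(a) Let $\mathcal M_s$ be the class of distributions on at most $s\ge2$ symbols. For $n\ge\sqrt s$, with absolute constants,*
$$R_n(\mathcal M_s)\asymp\frac{s}{n^2}+\frac{(\log s)^2}{n}.$$

*(b) Let $\mathcal P_\alpha$ be the class of distributions whose $j$th largest probability is at most $C_0j^{-1/\alpha}$ for all $j$, where $\alpha\in(0,1)$ and $C_0\ge1$. With constants depending on $\alpha$ and $C_0$,*
$$R_n(\mathcal P_\alpha)\asymp\frac1n+n^{-4(1-\alpha)/(2-\alpha)}.$$

*The estimator $\tilde H$ attains both rates.*

The parametric rate thus extends exactly to $\alpha=2/3$. A converse for efficiency must exclude estimators tailored to a single $p$, so we ask for stability under a small change of the tail. Let $p^{[K]}$ be obtained from $p$ by splitting each symbol $j>K$ into two equally likely halves, with $p^{[\infty]}=p$. Call estimators $f_n$ *stably efficient at $p$* if
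$$\sqrt n\,\big[f_n(\mathbf C_n)-H(p^{[K_n]})\big]\leadsto N(0,V(p))\quad\text{under sampling from }p^{[K_n]}$$
for every sequence $K_n\to\infty$ in $\mathbb N\cup\{\infty\}$. The choice $K_n\equiv\infty$ is the usual efficient limit at $p$.

**Theorem 1.2 (Semiparametric Efficiency).** *Suppose the ranking is exact and $0<V(p)<\infty$. Stably efficient estimators exist at $p$ if and only if $p_j=o(j^{-3/2})$. In that case $\tilde H$ is stably efficient, and it is asymptotically linear with the efficient influence function $-\log p(x)-H(p)$.*

**Theorem 1.3 (Imperfect Rankings).**

*(a) If the ranking is $\delta$-accurate, both risk bounds for $\tilde H$ in Theorem 1.1 hold with $\delta^4$ added.*

*(b) For every ranking, $\tilde H\ge\hat H$, and the bounds of Theorem 1.1 hold for $\mathbb E[(\tilde H-H(p))_+^2]$.*

*(c) If $\delta\le1$ and $\sqrt s\le n\le s^{2/3}/10$, the minimax risk over $\delta$-accurately ranked distributions on at most $s$ symbols is of order*
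$$\frac{s}{n^2}+\frac{(\log s)^2}{n}+\delta^4 .$$

## 2. Risk Analysis of the Ranked Harmonic Estimator

One condition covers both finite supports and power-law tails. Throughout this section, assume that for some $s\ge1$, $A\ge0$ and $\alpha\in(0,1)$,
$$G(x):=\#\{j:p_j>x\}\le s+Ax^{-\alpha}\qquad\text{for all }x>0. \tag{2}$$
By Lemma A.1, $H(p)$ and $V(p)$ are then finite. Implied constants in this section and in Appendix A depend only on $\alpha$. Define
$$Q_n=s+(An^\alpha)^{2/(2-\alpha)},\qquad H^*=-\frac1n\sum_{i=1}^n\log p(X^{(i)}).$$
The oracle $H^*$ is unbiased and has variance $V(p)/n$. We study
$$T_n:=n(\tilde H-H^*)=nJ(n-1)-\sum_jm_jJ(m_j-1)+\sum_jm_j\log p_j+\Gamma_n, \tag{3}$$
with $T_0=\Gamma_0=0$. All the $T_n$ are built from one infinite i.i.d. sequence.

**Corollary 2.1 (Distance to the Oracle).** *For every ranking, $\mathbb E[(\tilde H-H^*)_+^2]\lesssim Q_n/n^2$. For a $\delta$-accurate ranking,*
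$$\mathbb E\big[(\tilde H-H^*)^2\big]\lesssim\frac{Q_n}{n^2}+\delta^4 .$$

*Proof.* We use Proposition 2.3 and Theorem 2.4, proved below. The Efron–Stein inequality [18, Thm. 3.1] states that $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z_i)^2$ whenever $Z_i$ does not depend on the $i$th observation. Hence
$$\operatorname{Var}T_n\le n\,\mathbb E(T_n-T_{n-1})^2\lesssim Q_n .$$

Since $Q_N\le Q_n\max(1,N/n)^2$, Theorem 2.4 also gives
$$|\mathbb ET_N-\mathbb ET_{N-1}|\lesssim\sqrt{Q_n}\,\big(N^{-1/2}+N^{1/2}/n\big).$$
Summing these increments, for every $N\ge0$,
$$|\mathbb ET_N-\mathbb ET_n|\lesssim\sqrt{Q_n}\,|N-n|\Big(\frac2{\sqrt n}+\frac{\sqrt{N+n}}n\Big).$$
Let $\mathcal N\sim\text{Poisson}(n)$ be independent of the data. The Cauchy–Schwarz inequality yields $|\mathbb ET_{\mathcal N}-\mathbb ET_n|\lesssim\sqrt{Q_n}$.

Proposition 2.3 now shows that $(\mathbb ET_n)_+\lesssim\sqrt{Q_n}$ for every ranking, and that $|\mathbb ET_n|\lesssim\sqrt{Q_n}+n\delta^2$ for a $\delta$-accurate one. Combining these with the variance bound proves both claims. ∎

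### 2.1 Bias

We compute the bias at the Poisson sample size $\mathcal N$, where the counts $m_j$ are independent Poisson variables with means $\lambda_j=np_j$. This randomization belongs to the proof only.

Set $S_1=0$ and, using fresh auxiliary variables at each step,
$$S_{j+1}=\begin{cases}S_j,&m_j=0,\\ S_j+U_j,&m_j=1,\\ B_{m_j},&m_j\ge2.\end{cases}$$
If $j$ is a singleton, its weight is the conditional mean of $\log(1+S_j)$ given the counts. Since $S_j$ is independent of $m_j$,
$$\mathbb E\Gamma_{\mathcal N}=\sum_j\lambda_je^{-\lambda_j}\,\mathbb E\log(1+S_j). \tag{4}$$
The next identity shows that the Laplace transform of $S_j$ evolves as a moving average.

**Proposition 2.2 (Run Identity).** *Fix $z>0$ and put*
$$u=\frac{1-e^{-z}}z,\qquad\beta_j=1-e^{-\lambda_j}(1+\lambda_ju),\qquad\theta_j=\frac z{\lambda_j+z},\qquad x_j=1-\mathbb Ee^{-zS_j}.$$
*Then $x_1=0$ and*
$$x_{j+1}=x_j+\beta_j(\theta_j-x_j). \tag{5}$$

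*Proof.* Write $\lambda=\lambda_j$. The variable $B_m$ has density $m(1-t)^{m-1}$ on $[0,1]$, and
$$\sum_{m\ge2}e^{-\lambda}\frac{\lambda^m}{m!}\,m(1-t)^{m-1}=\lambda(e^{-\lambda t}-e^{-\lambda}).$$
Integrating against $e^{-zt}$ and using $e^{-z}+zu=1$,
$$\mathbb E\big[e^{-zS_{j+1}};\,m_j\ge2\big]=\lambda\Big[\frac{1-e^{-\lambda-z}}{\lambda+z}-e^{-\lambda}u\Big]=\beta_j(1-\theta_j).$$
The cases $m_j=0$ and $m_j=1$ together contribute $e^{-\lambda}(1+\lambda u)\mathbb Ee^{-zS_j}=(1-\beta_j)(1-x_j)$. Adding the two expressions gives (5). ∎

Since $\beta_j=\mathbb P(m_j\ge2)+(1-u)\mathbb P(m_j=1)$ and $1-u\le z/2$, we have
$$0<\beta_j\le\min(1,\lambda_j),\qquad\beta_j\le\lambda_j(\lambda_j+z)/2. \tag{6}$$
In particular $\sum_j\beta_j<\infty$, so $x_j$ has a limit $x_\infty$. If the support is finite, $x_\infty$ denotes the last value.

**Proposition 2.3.** *Let $E_1(\lambda)=\int_\lambda^\infty e^{-t}t^{-1}dt$. Then $\mathbb ET_{\mathcal N}=nE_1(n)-b_n$, where $0\le nE_1(n)\le e^{-n}$ and*
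$$b_n=\int_0^\infty\frac{e^{-z}}z\sum_j\lambda_je^{-\lambda_j}(\theta_j-x_j)\,dz. \tag{7}$$
*For every ranking, $b_n\ge0$. For a $\delta$-accurate ranking, $b_n\lesssim\sqrt{Q_n}+n\delta^2$.*

*Proof.* **The formula.** Let $M\sim\text{Poisson}(\lambda)$. From $J(m)=\int_0^1[1-(1-t)^m]\,t^{-1}dt$ we get
$$\mathbb E[MJ(M-1)]=\lambda\,\mathbb EJ(M)=\lambda\int_0^1\frac{1-e^{-\lambda t}}t\,dt=\lambda[\gamma+\log\lambda+E_1(\lambda)],$$
where $\gamma$ is Euler's constant. This is the Poisson form of the harmonic identity in [1]. Substituting in (3),
$$\mathbb ET_{\mathcal N}=nE_1(n)-\sum_j\lambda_jE_1(\lambda_j)+\mathbb E\Gamma_{\mathcal N}.$$
The sum is finite because $H(p)<\infty$, and the last term is finite because $\Gamma_N\le N\log(N+1)$. A change of variables and Frullani's integral give, respectively,
$$E_1(\lambda_j)=e^{-\lambda_j}\int_0^\infty\frac{e^{-z}}z\,\theta_j\,dz,\qquad\mathbb E\log(1+S_j)=\int_0^\infty\frac{e^{-z}}z\,x_j\,dz.$$
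With (4), these prove (7).

**The sign.** Fix $z$. Lemma A.2 provides an increasing function $\Omega$ on $[0,1]$, with $\Omega(0)=0$ and Lipschitz constant $\ell_z\lesssim(1+z)^2/z$, such that $\lambda_je^{-\lambda_j}=\beta_j\Omega(\theta_j)$. By (5),
$$\begin{aligned}\sum_j\lambda_je^{-\lambda_j}(\theta_j-x_j)&=\sum_j\Omega(\theta_j)(x_{j+1}-x_j)\\&=\int_0^{x_\infty}\Omega(x)\,dx+\sum_j\int_{x_j}^{x_{j+1}}[\Omega(\theta_j)-\Omega(x)]\,dx.\end{aligned}$$
The point $x_{j+1}$ lies between $x_j$ and $\theta_j$. The $j$th integral therefore lies in $[0,\ell_z\beta_j(\theta_j-x_j)^2]$, whichever of $x_j$ and $\theta_j$ is larger. The first integral lies in $[0,\ell_zx_\infty^2]$. Since $e^{-z}(1+z)^2$ is bounded,
$$0\le b_n\lesssim\int_0^\infty\frac{\mathcal E(\theta)}{z^2}\,dz,\qquad\mathcal E(\theta):=x_\infty^2+\sum_j\beta_j(\theta_j-x_j)^2. \tag{8}$$

**Three properties of $\mathcal E$.** Keep the $\beta_j$ fixed and allow any nonnegative bounded input $\theta$ in (5), with $x_1=0$.

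(i) The output $x$ is linear in the input, so $\mathcal E(\theta'+\theta'')\le2\mathcal E(\theta')+2\mathcal E(\theta'')$.

(ii) We have $\mathcal E(\theta)\le2\sum_j\beta_j\theta_j^2$. Indeed, since $x_j,\theta_j\ge0$ and $\beta_j\le1$,
$$x_{j+1}^2-x_j^2+\beta_j(\theta_j-x_j)^2=\beta_j(\theta_j^2-x_j^2)+\beta_j^2(\theta_j-x_j)^2\le2\beta_j\theta_j^2,$$
and the left side sums to $\mathcal E(\theta)$. This is the usual potential argument for online least squares.

(iii) If $\theta$ is nondecreasing with values in $[0,1]$, then $\mathcal E(\theta)\le2$. In this case $x_j\le\theta_j$ by induction, so $\beta_j(\theta_j-x_j)^2\le x_{j+1}-x_j$.

**The upper bound.** Return to $\theta_j=z/(\lambda_j+z)$. Split it into the nondecreasing part $\theta_j'=\inf_{l\ge j}\theta_l$ and the remainder $\theta_j''=\theta_j-\theta_j'$. For a $\delta$-accurate ranking,
$$0\le\theta_j''\le\frac z{\lambda_j+z}-\frac z{(1+\delta)\lambda_j+z}\le\delta\,\theta_j\,\frac{\lambda_j}{\lambda_j+z}.$$
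By (6), $2\beta_j\theta_j^2\le z^2\lambda_j/(\lambda_j+z)$. Write $L(z)=\sum_j\min(\lambda_j,z)$. Properties (ii) and (iii) give
$$\mathcal E(\theta')\le\min\{2,\,zL(z)\},\qquad\mathcal E(\theta'')\le\delta^2z^2\sum_j\Big(\frac{\lambda_j}{\lambda_j+z}\Big)^3.$$
Insert these in (8) using (i), and put $t=Q_n^{-1/2}$. By Lemma A.1,
$$b_n\lesssim\int_0^t\frac{L(z)}z\,dz+\frac2t+\frac{\delta^2}2\sum_j\lambda_j\lesssim\sqrt{Q_n}+n\delta^2. \qquad ∎$$

### 2.2 Variance

One observation can change $\Gamma_n$ substantially, because removing a repeat merges two runs. The next result shows that such changes are small in mean square, whatever the ranking.

**Theorem 2.4.** *For every ranking and every $N\ge1$, $\ \mathbb E(T_N-T_{N-1})^2\lesssim Q_N/N$.*

*Proof.* Here $\lambda_j=Np_j$ and $\bar\lambda_j=\min(1,\lambda_j)$. Let $M$ be the number of earlier occurrences of $X^{(N)}$, and put
$$Y=J(N-1)-J(M)+\log p(X^{(N)}).$$
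Since $(m+1)J(m)-mJ(m-1)=J(m)+1\{m\ge1\}$,
$$T_N-T_{N-1}=Y+1\{M=0,\,N\ge2\}+(\Gamma_N-\Gamma_{N-1}).$$
Let $D$ be the number of distinct symbols among the $N$ observations. By Lemma A.1,
$$N\,\mathbb P(M=0)\le\mathbb ED\le\sum_j\bar\lambda_j\lesssim Q_N,$$
which handles the middle term.

**The harmonic term.** Given $X^{(N)}=j$, the count $M$ is $\text{Binomial}(N-1,p_j)$. The standard bound $0\le\log(m+1)+\gamma-J(m)\le1/(m+1)$ gives
$$|Y|\le\Big|\log\frac{M+1}{\lambda_j}\Big|+\frac1{M+1}.$$
As in [1], use $\log^2y\le y-2+1/y$ with $\mathbb E(M+1)\le\lambda_j+1$ and $\mathbb E(M+1)^{-1}\le1/\lambda_j$. The conditional mean of $Y^2$ is then at most $4/\lambda_j$.

When $\lambda_j<1$, use instead $|Y|\le\log(e/\lambda_j)+\log(M+1)$ and $\log^2(M+1)\le M$. The conditional mean of $Y^2$ is then at most $4\log^2(e/\lambda_j)$. By Lemma A.1,
$$N\,\mathbb EY^2\le4\sum_j\bar\lambda_j\log^2(e/\bar\lambda_j)\lesssim s+AN^\alpha\lesssim Q_N. \tag{9}$$

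**The correction.** Concavity gives
$$\log(1+U_1+\dots+U_k)\ge\log(k+1)+\frac1{k+1}\sum_{i=1}^k\log U_i,$$
and therefore $\log(k+1)-1\le g(k,m)\le\log(k+2)$. Call a maximal block of $1$'s in $\mathbf C_N$ a *run*. The total weight of a run of length $r$ differs from $\log r!$ by at most $r$. Now delete one observation whose symbol has count $m$.

- If $m=1$ and the symbol lies in a run of length $r$, that run loses its last weight. The change is at most $\log(r+1)\le\sqrt r$.
- If $m=2$, the adjacent runs, of lengths $r,r'\ge0$, merge into one of length $r+r'+1$. Since $1\le(r+r'+1)!/(r!\,r'!)\le3^{r+r'+1}$, the change is at most $4(r+r'+1)$.
- If $m\ge3$, only the following run, of length $r'\ge0$, is affected. Coupling so that $B_m\le B_{m-1}$, the change is at most $r'(\mathbb EB_{m-1}-\mathbb EB_m)\le r'/m^2$.

Square these changes and sum over the $N$ observations. Each run borders at most two repeated symbols, so exchangeability gives
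$$N\,\mathbb E(\Gamma_N-\Gamma_{N-1})^2\lesssim\mathbb ED+\mathbb E\sum_{\text{runs}}r^2\le2\,\mathbb ED+\mathbb E\sum_{\text{runs}}r(r-1).$$
Lemma A.3 bounds the last term by a constant times $Q_N$. ∎

## 3. Minimax Optimality

We use Le Cam's two-point bound [19, Thm. 2.2] in the following form. Suppose two laws of the data have total variation distance at most $1/2$, or Kullback–Leibler divergence at most $1$, and their entropies differ by $\Delta$. Then every estimator has squared risk $\gtrsim\Delta^2$ under one of them. We also use the bound $(a-b)^2/[b(1-b)]$ on the divergence of Bernoulli$(a)$ from Bernoulli$(b)$.

The limit on what a ranking can reveal comes from the part of the tail that contains no repeats. Put
$$\tau_K=\sum_{j>K}p_j,\qquad\sigma_K=\sum_{j>K}p_j^2.$$

**Proposition 3.1 (Splitting the Tail).** *If $p$ is nonincreasing with finite entropy, then $p^{[K]}$ is nonincreasing and $H(p^{[K]})=H(p)+\tau_K\log2$. The laws of $\mathbf C_n$ under $p$ and $p^{[K]}$ are within $n^2\sigma_K/2$ in total variation.*

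*Proof.* Generate a sample from $p^{[K]}$ by attaching a fair coin to each observation from $p$ that exceeds $K$. This gives the entropy formula. The two sequences of ranked counts agree unless some symbol beyond $K$ repeats, which has probability at most $\binom n2\sigma_K$. ∎

*Proof of Theorem 1.1.* **Upper bounds.** We have
$$\mathbb E(\tilde H-H(p))^2\le2V(p)/n+2\,\mathbb E(\tilde H-H^*)^2. \tag{10}$$
On $\mathcal M_s$, condition (2) holds with $A=0$ and $\alpha=1/2$, so $Q_n=s$. Also $V(p)\lesssim(\log s)^2$, because $\mathbb P(-\log p(X)>\log s+t)\le e^{-t}$. On $\mathcal P_\alpha$, condition (2) holds with $s=1$ and $A=C_0^\alpha$, and Lemma A.1 with $N=1$ bounds $V(p)$ uniformly. Corollary 2.1 gives both upper bounds.

**The terms of order $1/n$.** For (a), consider $(1-t,\frac t{s-1},\dots,\frac t{s-1})$ at $t=\frac13$ and at $t=\frac13-\frac1{6\sqrt n}$. The divergence between the full samples is at most $1/8$. Between these values, the derivative of the entropy in $t$ is at least $\log(2(s-1))\ge\log s$. Hence $R_n(\mathcal M_s)\gtrsim(\log s)^2/n$.

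For (b), apply the same argument to $(1-t,t)$ at $t_0=2^{-1/\alpha}<1/2$ and at $t_0(1-\frac1{2\sqrt n})$. This gives $R_n(\mathcal P_\alpha)\gtrsim1/n$.

**The term $s/n^2$.** This is the birthday lower bound, as in [12]. If $n>s/2$, the term is dominated by $(\log s)^2/n$. Otherwise put $d=\lfloor s^{3/2}/(2n)\rfloor$, so that $s^{3/2}/(4n)\le d\le s/2$. Compare the uniform distributions on $s-d$ and on $s$ symbols. Their entropies differ by at least $d/s\ge\sqrt s/(4n)$.

Under the uniform distribution on $k$ symbols, the outcome $\mathbf C_n=(c_1,\dots,c_D)$ has probability $\binom kDk^{-n}\,n!/\prod_ic_i!$. The number $D_n$ of distinct symbols is therefore sufficient. The sequence $(D_i)$ is a Markov chain that stays in place with probability $D_i/k$ and otherwise increases by one. Since $D_i\le i\le s/2$, the chain rule bounds the divergence by
$$\sum_{i=1}^{n-1}\mathbb E\,\frac{D_i\,d^2}{(s-d)^2\,s\,(1-D_i/s)}\le\sum_{i=1}^{n-1}\frac{8id^2}{s^3}\le\frac{4n^2d^2}{s^3}\le1.$$
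Thus $R_n(\mathcal M_s)\gtrsim s/n^2$.

**The heavy-tail term.** Let $k=\lceil n^{2\alpha/(2-\alpha)}\rceil$ and $v=(3k)^{-1/\alpha}$. Let $p=(1-kv,v,\dots,v)$, with $k$ copies of $v$. Both $p$ and $p^{[1]}$ belong to $\mathcal P_\alpha$, and $n^2\sigma_1=n^2kv^2\le1/9$. Proposition 3.1 gives
$$R_n(\mathcal P_\alpha)\gtrsim(kv)^2\asymp n^{-4(1-\alpha)/(2-\alpha)}. \qquad ∎$$

The bound $s/n^2$ was proved with uniform distributions, for which all probability ratios equal one. Revealing the exact ratios would therefore not reduce this term.

## 4. Semiparametric Efficiency

The efficient influence function for entropy is $-\log p(x)-H(p)$; see [1]. Its sample average is $H^*-H(p)$, so efficiency follows once $\tilde H-H^*$ is negligible on the scale $n^{-1/2}$.

*Proof of Theorem 1.2.* **Sufficiency.** Suppose $p_j=o(j^{-3/2})$. For each $\eta>0$ there is an $s_\eta\ge1$ with $G(x)\le s_\eta+\eta x^{-2/3}$. Splitting at most doubles $G$. Applying Corollary 2.1 to $p^{[K]}$ and its own oracle,
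$$\sup_K\,n\,\mathbb E_{p^{[K]}}(\tilde H-H^*)^2\lesssim\frac{s_\eta}n+\eta^{3/2}.$$
As $\eta$ is arbitrary, the left side tends to zero. In particular $\tilde H$ is asymptotically linear at $p$.

Under the coupling of Proposition 3.1, the oracle for $p^{[K_n]}$ is the sample average of
$$-\log p(X)+(\log2)\,1\{X>K_n\}.$$
The indicator has variance at most $\tau_{K_n}\to0$. The central limit theorem for $-\log p(X)$ and Slutsky's lemma now give stable efficiency.

**Necessity.** Suppose $p_j\ne o(j^{-3/2})$, so that the support is infinite. We first show that for some $c>0$,
$$\tau_K\ge c\,\sigma_K^{1/4}\quad\text{for infinitely many }K. \tag{11}$$
If this fails, then $\tau_K^4=o(\sigma_K)$. Since $\sigma_K\le p_{K+1}\tau_K$, convexity gives
$$\tau_{K+1}^{-2}-\tau_K^{-2}\ge2p_{K+1}/\tau_K^3\to\infty.$$
Hence $\tau_K=o(K^{-1/2})$. As $Kp_{2K}\le\tau_K$, this forces $p_j=o(j^{-3/2})$, a contradiction.

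Fix $\eta>0$. For each $K$ in (11), put $n=\lfloor\eta^2\sigma_K^{-1/2}\rfloor$, and pass to a subsequence along which these sample sizes strictly increase. Set $K_n=K$ at these sizes and $K_n=\infty$ at all others. By Proposition 3.1, along the subsequence the laws of $\mathbf C_n$ under $p$ and $p^{[K_n]}$ are within $\eta^4/2$, while eventually
$$\sqrt n\,\big[H(p^{[K_n]})-H(p)\big]\ge c\eta/2.$$

Suppose $f_n$ is stably efficient. The probability of $\{f_n\le H(p)\}$ tends to $1/2$ under $p$. Under $p^{[K_n]}$, its limit superior along the subsequence is at most $\Phi\big(-c\eta/(2\sqrt{V(p)})\big)$, where $\Phi$ is the standard normal distribution function. Therefore
$$\frac12-\Phi\Big(-\frac{c\eta}{2\sqrt{V(p)}}\Big)\le\frac{\eta^4}2.$$
The left side is of order $\eta$ as $\eta\to0$, so this fails for small $\eta$. ∎

The variance estimator proposed in [1] completes the inference. Let $\hat\sigma$ be the empirical standard deviation of the $n$ values $J(n-1)-J(m_{X^{(i)}}-1)$, and let $\sigma^*$ be that of the values $-\log p(X^{(i)})$. The triangle inequality and (9) give
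$$\mathbb E(\hat\sigma-\sigma^*)^2\lesssim(s+An^\alpha)/n\to0.$$
Thus $\hat\sigma^2\to V(p)$ in probability. When $p_j=o(j^{-3/2})$ and $V(p)>0$, Wald intervals centered at $\tilde H$ with standard error $\hat\sigma/\sqrt n$ have asymptotically correct coverage.

## 5. Comparison with the Harmonic Estimator

The harmonic estimator needs no ranking, so two points remain. We must show what a faulty ranking costs, and that the gain cannot be had without a ranking. Both lower bounds use the following pair of distributions, constructed in Appendix B.

**Proposition 5.1.** *Let $0<\delta\le1$ and $s\ge100/\delta^2$. There are distributions $p$ and $q$ on at most $s$ symbols such that:*

- *all masses are at most $2/s$, and within each distribution the positive masses agree up to a factor $1+\delta$;*
- *$H(q)-H(p)\ge\delta^2/80$;*
- *for every $n$, the laws of the multiset of positive counts are within $24n^3/s^2$ in total variation.*

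### 5.1 Imperfect Rankings

*Proof of Theorem 1.3.* Part (a) follows from (10) and Corollary 2.1. For (b), the weights $g$ are nonnegative and
$$(\tilde H-H(p))_+\le(\tilde H-H^*)_++|H^*-H(p)|,$$
so the first claim of Corollary 2.1 applies.

For (c), exact rankings are $\delta$-accurate, so only the lower bound $\delta^4$ remains. If $\delta^2s<100$, then $\delta^4\lesssim s^{-2}\le s/n^2$ and there is nothing to prove. Otherwise take $p$ and $q$ from Proposition 5.1 and order each support uniformly at random. Every order is $\delta$-accurate and leaves the entropy unchanged. Under both mixtures, $\mathbf C_n$ is a uniformly random arrangement of the multiset of counts. The two laws are thus within $24n^3/s^2<1/2$, and Le Cam's bound applies. ∎

### 5.2 Estimators That Ignore the Ranking

On $\mathcal M_s$, the gap between ranked and unranked estimation follows from [3], [4]. On $\mathcal P_\alpha$, the following bound suffices, although we do not claim it is sharp.

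**Proposition 5.2.** *Every estimator that depends only on the multiset of counts has worst-case squared risk $\gtrsim n^{-6(1-\alpha)/(3-\alpha)}$ over $\mathcal P_\alpha$.*

*Proof.* Take $p$ and $q$ from Proposition 5.1 with $\delta=1$ and $s=\lceil100\,n^{3\alpha/(3-\alpha)}\rceil$. Put $\tau=(s/2)(2s)^{-1/\alpha}$. The distributions $(1-\tau,\tau p)$ and $(1-\tau,\tau q)$ lie in $\mathcal P_\alpha$. Their entropies differ by at least $\tau/80\asymp n^{-3(1-\alpha)/(3-\alpha)}$.

The number $N$ of observations other than the first symbol is $\text{Binomial}(n,\tau)$ under both, and $\mathbb EN^3\le5[1+(n\tau)^3]$. Conditioning on $N$ bounds the total variation distance by $120(s^{-2}+n^3s^{1-3/\alpha})<1/2$. ∎

This exceeds the ranked minimax risk by a power of $n$ for every $\alpha>3/5$. For $p_j\lesssim j^{-3/2}$, an estimator that ignores the ranking has worst-case risk at least of order $n^{-6/7}$, while $\tilde H$ attains $1/n$.

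| Property | Harmonic $\hat H$ | Ranked harmonic $\tilde H$ |
|---|---|---|
| Data used | Multiset of counts | Ranked counts |
| Sample size for fixed accuracy on $s$ symbols | At least order $s$, since $\hat H\le J(n-1)$ | Order $\sqrt s$, optimal |
| Worst-case risk on $\mathcal P_\alpha$ | $n^{-1}+n^{-2(1-\alpha)}$ [1] | $n^{-1}+n^{-4(1-\alpha)/(2-\alpha)}$, optimal |
| Efficient when | $p_j=o(j^{-2})$ [1] | $p_j=o(j^{-3/2})$, necessary for stable efficiency |
| Bias when $p_j\propto j^{-2}$ | Order $n^{-1/2}$ [1] | $O(n^{-2/3})$ |

## 6. Conclusion and Future Work

The relative order of the observed symbols changes the exponents of entropy estimation. It lowers the sample complexity to the birthday scale $\sqrt s$ and moves the efficiency threshold to $j^{-3/2}$. A single correction to the harmonic estimator attains these limits without knowledge of the support size, the tail index, or the accuracy of the ranking.

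Several questions remain. We have not identified the sharp constant in the term $s/n^2$ or tested the estimator numerically. The term $\delta^4$ is proved unavoidable only for $n\le s^{2/3}/10$; at larger sample sizes, triple coincidences may allow a higher-order correction. We have also treated the ranking as fixed, which leaves open the case of independently noisy comparisons.

## Appendix A. Technical Lemmas

**Lemma A.1.** *Assume (2) and let $N\ge1$. Put $\lambda_j=Np_j$, $\bar\lambda_j=\min(1,\lambda_j)$, $L(z)=\sum_j\min(\lambda_j,z)$ and $t=Q_N^{-1/2}$. Then*
$$\sum_j\bar\lambda_j\log^2(e/\bar\lambda_j)\lesssim s+AN^\alpha\lesssim Q_N,\qquad L(t)+\int_0^t\frac{L(z)}z\,dz\lesssim\sqrt{Q_N}.$$

*Proof.* With $a=AN^\alpha$, condition (2) reads $\#\{j:\lambda_j>y\}\le s+ay^{-\alpha}$. Put $\kappa=(1+\alpha)/2$. On $(0,1]$ we have $y\log^2(e/y)\lesssim y^\kappa$, and
$$\sum_j\bar\lambda_j^\kappa=\int_0^1\kappa y^{\kappa-1}\,\#\{j:\lambda_j>y\}\,dy\le s+\frac{\kappa a}{\kappa-\alpha}.$$
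Since $a\le Q_N^{1-\alpha/2}$ and $Q_N\ge1$, the first claim follows. Similarly,
$$L(z)=\int_0^z\#\{j:\lambda_j>y\}\,dy\le sz+\frac{az^{1-\alpha}}{1-\alpha}.$$
The second claim follows because $st\le\sqrt{Q_N}$ and $at^{1-\alpha}\le\sqrt{Q_N}$. ∎

**Lemma A.2.** *Fix $z>0$, and let $u=(1-e^{-z})/z$ and $\rho(\lambda)=(e^\lambda-1)/\lambda$, with $\rho(0)=1$. Define $\Omega(0)=0$ and*
$$\Omega\Big(\frac z{\lambda+z}\Big)=\frac1{\rho(\lambda)-u},\qquad\lambda\ge0.$$
*Then $\lambda_je^{-\lambda_j}=\beta_j\Omega(\theta_j)$, and $\Omega$ is increasing on $[0,1]$ with Lipschitz constant $\lesssim(1+z)^2/z$.*

*Proof.* The identity follows from $\beta_j=\lambda_je^{-\lambda_j}[\rho(\lambda_j)-u]$. The function $\Omega$ is continuous on $[0,1]$, and at $\theta=z/(\lambda+z)$,
$$z\,\Omega'(\theta)=\frac{\rho'(\lambda)(\lambda+z)^2}{(\rho(\lambda)-u)^2}>0.$$

Suppose $\lambda\le1$. Then $\rho'(\lambda)\le\rho'(1)=1$. The bounds $\rho(\lambda)\ge1+\lambda/2$ and $u\le2/(2+z)$ give $\rho(\lambda)-u\ge(\lambda+z)/(2+z)$. Hence $z\Omega'\le(2+z)^2$.

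Suppose $\lambda\ge1$. Then $\lambda+z\le\lambda(1+z)$ and $u\le1$, so
$$z\,\Omega'\le(1+z)^2\,\frac{\lambda^2\rho'(\lambda)}{(\rho(\lambda)-1)^2}.$$
The last fraction is continuous on $[1,\infty)$ and tends to zero at infinity, so it is bounded. ∎

**Lemma A.3.** *Assume (2). For every ranking, the run lengths of $\mathbf C_N$ satisfy $\mathbb E\sum_{\mathrm{runs}}r(r-1)\lesssim Q_N$.*

*Proof.* We may assume $N\ge4$, and we use the notation of Lemma A.1. The expectation equals $2\sum_{i<j}P_{ij}$, where $P_{ij}$ is the probability that $i$ and $j$ are singletons in the same run. If $m'$ denotes the counts of $N-2$ observations, then
$$P_{ij}=N(N-1)p_ip_j\,\mathbb P\big(m_i'=m_j'=0,\ m_l'\le1\text{ for }i<l<j\big).$$
Mallows' inequality [20] states that multinomial counts satisfy $\mathbb P(\bigcap_l\{m_l'\le a_l\})\le\prod_l\mathbb P(m_l'\le a_l)$. The individual factors obey
$$\lambda_i\,\mathbb P(m_i'=0)\le\lambda_ie^{-\lambda_i/2}\le\bar\lambda_i$$
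and, by comparison with a $\text{Binomial}(N-2,\bar\lambda_l/N)$ variable,
$$\mathbb P(m_l'\ge2)\ge\binom{N-2}2\frac{\bar\lambda_l^2}{N^2}\Big(1-\frac1N\Big)^{N-4}\ge c\bar\lambda_l^2,\qquad c=\frac1{16e}.$$
Thus $P_{ij}\le\bar\lambda_i\bar\lambda_j\pi_{ij}$, where $\pi_{ij}=\pi_{ji}$ is the product of $1-c\bar\lambda_l^2$ over all $l$ strictly between $i$ and $j$. For fixed $j$, the sum $\sum_ic\bar\lambda_i^2\pi_{ij}$ telescopes on each side of $j$, so
$$\sum_{i\ne j}\bar\lambda_i^2\pi_{ij}\le2/c. \tag{12}$$

Pairs with $\lambda_i,\lambda_j\le t$ contribute at most $L(t)^2$. In any other pair, name the indices so that $\lambda_i\ge\lambda_j$. Since $t\le1$, we then have $\bar\lambda_i\ge t$ and
$$\bar\lambda_i\bar\lambda_j\le\bar\lambda_i^2\min(1,\lambda_j/t).$$
By (12), these pairs contribute at most $2L(t)/(ct)$. Both contributions are $\lesssim Q_N$ by Lemma A.1. ∎

## Appendix B. Proof of Proposition 5.1

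Let $k'$ be the largest even integer not exceeding $s$. Put $k=\lceil k'/(1+\delta^2/9)\rceil$ and $\eta=\sqrt{k'/k-1}$. Since $k'-k\ge k'\delta^2/10-1\ge k'\delta^2/20$, we have
$$\delta^2/20\le\eta^2\le\delta^2/9.$$
Let $p$ be uniform on $k$ symbols. Let $q$ have $k'/2$ masses equal to $(1+\eta)/k'$ and $k'/2$ equal to $(1-\eta)/k'$. All masses are at most $2/s$, and $(1+\eta)/(1-\eta)\le1+3\eta\le1+\delta$. Moreover $\sum_jq_j^2=1/k=\sum_jp_j^2$, and
$$H(q)-H(p)=\log(1+\eta^2)-\sum_{i\ge1}\frac{\eta^{2i}}{2i(2i-1)}\ge\eta^2\Big(1-\frac1{18}-\log2\Big)\ge\frac{\delta^2}{80}.$$

Let $W$ be the number of pairs of equal observations. We use the Chen–Stein bound [21, Thm. 1]. It applies to a sum of indicators $I_a$, each independent of all those outside a neighborhood $\mathcal D_a\ni a$. The total variation distance to the Poisson law with the same mean is at most
$$\sum_a\sum_{b\in\mathcal D_a}\mathbb EI_a\,\mathbb EI_b+\sum_a\sum_{b\in\mathcal D_a\setminus\{a\}}\mathbb E[I_aI_b].$$
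Take two pairs to be neighbors when they share an observation. Since $(\sum_jp_j^2)^2\le\sum_jp_j^3\le4/s^2$, and likewise for $q$, the bound is at most $8n^3/s^2$ under either distribution. The Poisson law is the same for both, with mean $\binom n2/k$.

Unless some symbol appears at least three times, the multiset of counts consists of $W$ twos and $n-2W$ ones. Under each distribution the exception has probability at most $4\binom n3/s^2\le n^3/s^2$. The two laws of the multiset are therefore within $18n^3/s^2\le24n^3/s^2$. ∎
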